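\documentclass[11pt]{article}
\usepackage[letterpaper,margin=1in]{geometry}
\usepackage[T1]{fontenc}
\usepackage{lmodern}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[hidelinks]{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\DeclareMathOperator{\Tr}{Tr}
\DeclareMathOperator{\KL}{KL}
\DeclareMathOperator{\Tal}{Tal}
\DeclareMathOperator{\diag}{diag}
\newcommand{\EE}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\I}{\mathcal{I}}
\newcommand{\ba}{\mathbf{a}}
\newcommand{\bb}{\mathbf{b}}

\title{Hidden Couplings of Symmetric Linear Dynamical Systems\\ are Learnable at a Sharp Sublinear Cost}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We study how long a symmetric stochastic linear system must be observed in order to learn, element-wise, how its $n$ observed nodes interact through its $h$ hidden nodes. These interactions are the matrices $CE^kC^\top$, where $C$ couples the two groups and $E$ is the hidden dynamics. The known sufficient lengths for $k=0$ and $k=1$ are $N^2\log N$ and $N^4\log N$, with $N=n+h$. At fixed accuracy we determine the optimal length up to constants, for every $k$ and $h$. It is $\sqrt{n\log n}$ for $k=0$. For $k\ge1$ it is $n^{1-1/p}\log^{1/p}(1+\min\{n,h\})$, where $p=\min\{k+2,2h+1\}$. In contrast with the observed block, \emph{the hidden couplings are harder to learn in dense networks than in sparse ones}. If the observed subnetwork has bounded degree and $h>k$, then $p$ drops to $\lfloor k/2\rfloor+1$.
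\end{abstract}

\section{Introduction}
Large networks are seldom measured in full, and a basic task is to infer what the unmeasured part is doing. We consider this task for the stochastic linear dynamics
\begin{align}
\label{eq:model}
x_t=Ax_{t-1}+\xi_{t-1},\qquad x_0=0,\qquad A=\begin{bmatrix}B&C\\C^\top&E\end{bmatrix},
\end{align}
where $A\in\R^{N\times N}$ is symmetric and stable, and the $\xi_t$ are i.i.d.\ $\mathcal N(0,\sigma^2I)$. The data are $y_1,\dots,y_T$, where $y_t$ consists of the first $n$ coordinates of $x_t$. The other $h=N-n$ nodes are hidden.

Vu, Lokhov and Vuffray \cite{VLV} proved that $T=\mathcal O(\log N)$ observations determine every element of $B$ to a fixed accuracy, for sparse and dense $A$ alike. Their guarantees for the hidden part are much weaker: $\mathcal O(N^2\log N)$ observations for $CC^\top$ and $\mathcal O(N^4\log N)$ for $CEC^\top$. Their experiments suggest $N\log N$ for both. Is the hidden part really more expensive than the observed part? If so, what sets its cost?

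In this paper, we answer these questions for the whole sequence of \emph{hidden couplings}
\[
K_k:=CE^kC^\top,\qquad k\ge0 .
\]
For $n=h=N/2$, the setting of the experiments in \cite{VLV}, and for a fixed small error, the trajectory lengths are as follows.
\begin{center}
\renewcommand{\arraystretch}{1.25}
\begin{tabular}{lccc}
\hline
&Bound in \cite{VLV}&Optimal&Optimal, $B$ of bounded degree\\ \hline
$CC^\top$&$N^2\log N$&$(N\log N)^{1/2}$&$\log N$\\
$CEC^\top$&$N^4\log N$&$(N^2\log N)^{1/3}$&$\log N$\\
$CE^kC^\top$&--&$(N^{k+1}\log N)^{1/(k+2)}$&$(N^{\lfloor k/2\rfloor}\log N)^{1/(\lfloor k/2\rfloor+1)}$\\ \hline
\end{tabular}
\end{center}
We also determine the dependence on $h$. A single hidden node already forces $T\gtrsim\sqrt{n\log n}$ for $CC^\top$ and $T\gtrsim n^{2/3}$ for $CEC^\top$. For fixed $h$, all couplings together are learnable from $\Theta(n^{2h/(2h+1)})$ observations, with no logarithmic factor.

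The estimators are simple, and most of the work is in the lower bounds. We build systems in which each hidden node has an observed twin, spread along a random direction among many nodes. Information about a path of hidden nodes has to pass from twin to twin, and a transport inequality for the posterior shows that each step loses a factor of order $T/n$.

\section{Related Work}
The closest work is \cite{VLV}, from which we take the model, the error criterion and the lagged moment statistics. The lag-one version of these statistics was proposed, and shown to be consistent for $B$, by Chen, Wang and Shen \cite{CWS}. The survey \cite{MSS} covers recovery of the observed graph more generally. Jalali and Sanghavi \cite{JS} recover a sparse $B$ from logarithmically many observations when the hidden contribution is incoherent and of low rank. Hidden connections are reconstructed under structural assumptions in \cite{SEKZ,Tyloo}. General finite-sample results for partially observed systems, such as \cite{TP,BLMY}, identify a whole realization and use trajectories longer than the dimension. We know of no earlier sublinear upper bound, or polynomial lower bound, for element-wise estimation of $K_k$ in a general symmetric system.

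For independent data, Kong and Valiant \cite{KV17,KV18} showed that polynomials in a covariance matrix can be estimated from fewer samples than dimensions. The error $(n^{\ell-1}/T^\ell)^{1/2}$ for a polynomial of degree $\ell$ appears in \cite{KV18}, along with lower bounds for estimating unexplained variance; see \cite{Lu} for a recent development. Our Theorem~\ref{thm:upper} carries their principle over to one dependent trajectory, using sample splitting. The scale $\sqrt n$ is familiar from testing in dense regression \cite{VV}. Theorem~\ref{thm:few} uses the interpolation argument for atomic measures of Wu and Yang \cite{WY}.

Decay of information along a chain of noisy channels, and coupling bounds for the divergence between two mixtures, are established tools \cite{PW,AB}. We combine them with curvature and transport inequalities \cite{BE,OV,Tal,BG}, applied to a random posterior distribution.

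\section{Methods and Results}
Fix $\rho\in(0,1)$, and let $\mathcal A(n,h)$ be the set of symmetric matrices as in \eqref{eq:model} with spectral radius at most $\rho$. Smaller systems are included by adding isolated nodes. We write $\|M\|_{\max}=\max_{i,j}|M_{ij}|$, $n\wedge h=\min\{n,h\}$, and
\begin{align}
\label{eq:psi}
\psi_\ell:=\frac1{\sqrt T}\Big(1+\frac nT\Big)^{(\ell-1)/2},\qquad
p:=\min\{k+2,\,2h+1\},\qquad \bar p:=\lfloor k/2\rfloor+1 .
\end{align}

\subsection{Learning the hidden couplings}
Eliminating the hidden state from \eqref{eq:model} gives $y_{t+1}=By_t+\sum_{k<t}K_ky_{t-1-k}+\text{noise}$. So $(K_k)$ is the Mori--Zwanzig memory kernel of the observed dynamics (see, e.g., \cite{WBH}). Since $K_{a+b}=(E^aC^\top)^\top E^bC^\top$, it determines $C$ and $E$ up to an orthogonal change of hidden coordinates and the removal of decoupled hidden modes.

Let $M_m$ be the observed block of $A^m$. The Schur complement formula for $(I-zA)^{-1}$ reads $\sum_{m\ge0}M_mz^m=(I-zB-z^2\sum_kK_kz^k)^{-1}$. Inverting this series, we obtain
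\begin{align}
\label{eq:words}
K_k=\sum_{\ell=1}^{k+2}(-1)^{\ell-1}\sum_{\substack{m_1+\dots+m_\ell=k+2\\ m_1,\dots,m_\ell\ge1}}M_{m_\ell}\cdots M_{m_1}.
\end{align}
If two factors are estimated from the same data, repeated time indices produce terms containing $\|y_t\|^2/T$, which is of order $n/T$. We therefore give each factor its own stretch of the trajectory. Let $w=\lfloor T/(3k+9)\rfloor$. For $a=0,\dots,k+2$, block $a$ consists of the times $3aw<t\le3(a+1)w$. On its middle third we form the statistic of \cite{VLV},
\begin{align}
\label{eq:S}
\hat S^{(a)}_m:=\frac1w\sum_{t=3aw+w+1}^{3aw+2w}y_t(y_{t+m}-y_{t+m+2})^\top,\qquad \hat\sigma^2:=[\hat S_0^{(0)}]_{11}.
\end{align}
The estimator $\hat K_k$ is \eqref{eq:words} with $M_{m_a}$ replaced by $\hat S^{(a)}_{m_a}/\hat\sigma^2$. It requires no knowledge of $\sigma$, $\rho$ or $h$.

There is also a version for sparse $B$. Let $\hat B$ be $\hat S_1^{(0)}/\hat\sigma^2$ with all elements of modulus at most $\tau$ set to zero. To define $\hat K_k^{\rm sp}$, replace every factor $M_1$ in \eqref{eq:words} by $\hat B$. Estimate the other factors of each product as before, from right to left, on blocks $1,2,\dots$.

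\begin{theorem}
\label{thm:upper}
\textbf{(Upper Bounds):} Let $A\in\mathcal A(n,h)$ and $\delta\in(0,1)$. There is a constant $c_1=c_1(k,\rho)$ such that, for $T\ge c_1\log(2n/\delta)$ and any fixed nonempty set $\I$ of observed nodes, with probability at least $1-\delta$,
\[
\max_{i,j\in\I}\big|[\hat K_k-K_k]_{ij}\big|\le c_1\,\psi_{k+2}\sqrt{\log(2|\I|/\delta)} .
\]
Suppose in addition that each row of $B$ has at most $D$ nonzero elements, and let $\tau$ be a suitable constant multiple of $\sqrt{\log(2n/\delta)/T}$. There is $c_1'=c_1'(k,\rho,D)$ such that, for $T\ge c_1'\log(2n/\delta)$, with probability at least $1-\delta$,
\[
\|\hat K^{\rm sp}_k-K_k\|_{\max}\le c_1'\,\psi_{\bar p}\sqrt{\log(2n/\delta)} .
\]
\end{theorem}

When $h$ is small, the late couplings are better obtained from the early ones. Diagonalizing $E$ and applying the Cauchy--Schwarz inequality shows that, for each pair $(i,j)$,
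\begin{align}
\label{eq:atoms}
[K_k]_{ij}=\sum_{a=1}^h\pi_a\lambda_a^k\quad\text{for all }k\ge0,\qquad\text{with}\quad|\lambda_a|\le\rho,\quad\sum_a|\pi_a|\le1 .
\end{align}
Let $([\tilde K_k]_{ij})_{k\ge0}$ be a sequence of this form that minimizes $\max_{k<2h}|[\tilde K_k-\hat K_k]_{ij}|$.

\begin{theorem}
\label{thm:few}
\textbf{(Few Hidden Nodes):} In the setting of Theorem~\ref{thm:upper}, there is $c_2=c_2(h,\rho)$ such that, for $T\ge c_2\log(2n/\delta)$, with probability at least $1-\delta$,
\[
\sum_{k\ge0}\max_{i,j\in\I}\big|[\tilde K_k-K_k]_{ij}\big|\le c_2\,\psi_{2h+1}\sqrt{\log(2|\I|/\delta)} .
\]
\end{theorem}

\subsection{Limits of learning the hidden couplings}
Our main result is that none of the three indices $k+2$, $2h+1$ and $\bar p$ can be improved, even when $\sigma=1$ is known.

\begin{theorem}
\label{thm:lower}
\textbf{(Minimax Lower Bounds):} There is $c_3=c_3(k,\rho)>0$ with the following property. For all $n,h,T\ge1$ and every estimator $\hat K$, there is $A\in\mathcal A(n,h)$ for which, with probability greater than $0.1$,
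\[
\|\hat K-K_k\|_{\max}\ge c_3\min\Big\{1,\ \psi_p\sqrt{\log(1+n\wedge h)}\Big\}.
\]
If $h\ge k+1$, the same statement with $\bar p$ in place of $p$ holds for a matrix with $B=0$.
\end{theorem}

For $k=0$, the factor $\log n$ is needed even with one hidden node. The difficulty is to find the observed node to which it is attached.

\begin{theorem}
\label{thm:one}
\textbf{(Locating One Hidden Node):} There is $c_4=c_4(\rho)>0$ such that, if $1\le T\le c_4\sqrt{n\log n}$, then for every estimator $\hat K$ there is $A\in\mathcal A(n,1)$ for which $\|\hat K-CC^\top\|_{\max}\ge c_4$ with probability greater than $0.1$.
\end{theorem}

Let $T_k^*$ be the least $T$ for which some estimator has $\|\hat K-K_k\|_{\max}\le\epsilon$ with probability at least $0.9$, for all $A\in\mathcal A(n,h)$ and $\sigma>0$.

\begin{corollary}
\label{cor}
\textbf{(Sample Complexity):} Let $n\ge2$ and $0<\epsilon<\epsilon_0(k,\rho)$. The constants below depend on $k$ and $\rho$, and on other parameters only where stated.
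\begin{itemize}
\item[(i)] If $h\ge\max\{\sqrt n,k+1\}$, then $p=k+2$ and
\[
T_k^*\asymp\frac{\log n}{\epsilon^2}+\Big(\frac{n^{p-1}\log n}{\epsilon^2}\Big)^{1/p}.
\]
For the subclass in which $B$ has at most $D$ nonzero elements per row, the same formula holds with $\bar p$ in place of $p$ and constants depending on $D$.
\item[(ii)] For all $h\ge1$, with constants depending on $\epsilon$,
\[
T_0^*\asymp\sqrt{n\log n},\qquad T_k^*\asymp n^{1-1/p}\log^{1/p}(1+n\wedge h)\quad(k\ge1).
\]
\item[(iii)] For fixed $h$, $\rho$ and $\epsilon<\epsilon_0(2h-1,\rho)$, the length needed to achieve $\sum_{k\ge0}\|\hat K_k'-K_k\|_{\max}\le\epsilon$ with the best estimators $\hat K_k'$ is $\Theta(n^{2h/(2h+1)})$.
\end{itemize}
\end{corollary}

\section{Analysis}
We first prove the upper bounds. We then construct the hard systems, establish the decay of information along them (Lemma~\ref{lem:decay}), and deduce Theorem~\ref{thm:lower}. The proofs of Theorem~\ref{thm:one} and Corollary~\ref{cor} come last.

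\medskip
\noindent\textit{Notation.} By scale invariance we take $\sigma=1$. We write $\|\cdot\|$ for the Euclidean or spectral norm and $\|\cdot\|_F$ for the Frobenius norm. A random matrix is \emph{white} if its elements are i.i.d.\ standard normal. Constants in $\lesssim$ and $\asymp$ may depend on $k$ and $\rho$, while constants in $\mathcal O(\cdot)$ are absolute.

\subsection{Auxiliary Lemmas for the Upper Bounds}

\begin{lemma}[Gaussian Bounds]
\label{lem:gauss}
(a) If $\|A\|\le\rho$, the covariance of $(x_1,\dots,x_T)$ has eigenvalues in $[(1+\rho)^{-2},(1-\rho)^{-2}]$.
(b) Let $G$ be a centered Gaussian $m\times m'$ matrix whose covariance, as a vector, has norm at most $\lambda$. Then $\|G\|^2\le18\lambda(m+m'+L)$ with probability at least $1-e^{-L}$.
\end{lemma}
\begin{proof}
(a) The inverse covariance is $(I-S\otimes A)^\top(I-S\otimes A)$, where $S$ is the time shift and $\|S\|\le1$.
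(b) The norm of $G$ is at most twice the maximum of $u^\top Gv$ over $1/4$-nets of the two unit spheres. Apply a union bound to these at most $9^{m+m'}$ Gaussian variables.
\end{proof}

\begin{lemma}[One Block]
\label{lem:block}
Let $m\le k+2$ and $L\ge1$, and let $w$ be at least a large constant times $L+\log n$. Let $u,v\in\R^n$ be unit vectors determined by $(x_t)_{t\le3aw}$. With probability at least $1-6e^{-L}$,
\[
|u^\top(\hat S_m^{(a)}-M_m)v|\lesssim\sqrt{L/w},\qquad\|\hat S_m^{(a)}v\|\lesssim\sqrt{1+n/w}.
\]
\end{lemma}
\begin{proof}
Put $t_0=3aw$ and write $x_{t_0+s}=\tilde x_s+A^sx_{t_0}$. The process $\tilde x$ is a copy of \eqref{eq:model} independent of $(u,v)$. Accordingly,
\[
\hat S^{(a)}_m=\tfrac1w(Y+R)(Y'+R')^\top ,
\]
where the $n\times w$ matrices $Y,Y'$ come from $\tilde x$, and $R,R'$ come from $A^sx_{t_0}$. Each coordinate of $A^sx_{t_0}$ has variance at most $\rho^{2s}/(1-\rho^2)$, and only $s>w$ occurs. Hence $\EE(\|R\|_F^2+\|R'\|_F^2)\lesssim n\rho^{2w}$, and Markov's inequality gives $\|R\|,\|R'\|\le1$ with probability at least $1-e^{-L}$.

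By Lemma~\ref{lem:gauss}, each of the bounds $\|Y\|\lesssim\sqrt{n+w}$, $\|Y^\top u\|\lesssim\sqrt w$ and $\|Y'^\top v\|\lesssim\sqrt w$ holds with probability at least $1-e^{-L}$. They imply the second claim. They also show that $u^\top\hat S_m^{(a)}v$ differs from $\langle Y^\top u,Y'^\top v\rangle/w$ by $\lesssim w^{-1/2}$.

Given $(u,v)$, this inner product is a weighted sum of $2w$ independent $\chi^2_1$ variables with bounded weights. By Bernstein's inequality it deviates from its mean by $\lesssim\sqrt{wL}$ with probability at least $1-2e^{-L}$. Finally,
\[
\EE\,\tilde x_s(\tilde x_{s+m}-\tilde x_{s+m+2})^\top=A^m(I-A^{2s}),
\]
so the mean divided by $w$ is within $\rho^{2w}$ of $u^\top M_mv$.
\end{proof}

\begin{lemma}[Products of Blocks]
\label{lem:prod}
Take $L,w$ as in Lemma~\ref{lem:block}. Let $1\le\ell\le k+2$ and $m_1,\dots,m_\ell\le k+2$, and let $R_0,\dots,R_\ell$ be matrices determined by block $0$. For fixed $i,j$, with probability at least $1-6\ell e^{-L}$,
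\[
\Big|\big[R_\ell\hat S^{(\ell)}_{m_\ell}\cdots R_1\hat S^{(1)}_{m_1}R_0-R_\ell M_{m_\ell}\cdots R_1M_{m_1}R_0\big]_{ij}\Big|\lesssim\psi_\ell\sqrt L\prod_a\|R_a\| .
\]
\end{lemma}
\begin{proof}
We may assume $\|R_a\|=1$. The difference telescopes to $\sum_{a=1}^\ell u_a^\top(\hat S^{(a)}_{m_a}-M_{m_a})v_a$, where
\[
u_a^\top=e_i^\top R_\ell M_{m_\ell}\cdots M_{m_{a+1}}R_a,\qquad v_1=R_0e_j,\qquad v_{a+1}=R_a\hat S^{(a)}_{m_a}v_a .
\]
Both $u_a$ and $v_a$ are determined before block $a$, and $\|u_a\|\le1$. Apply Lemma~\ref{lem:block} to their normalizations in each block. Its second bound gives $\|v_a\|\lesssim(1+n/w)^{(a-1)/2}$. Its first bound then shows that term $a$ is $\lesssim\psi_a\sqrt L$.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:upper}}
\begin{proof}
Let $L$ be a large constant times $\log(2|\I|/\delta)$. By Lemma~\ref{lem:block}, $|\hat\sigma^2-1|\lesssim\sqrt{L/T}$, and the bound is at most $1/2$ if $c_1$ is large. Apply Lemma~\ref{lem:prod} with $R_a=I$ to every product in \eqref{eq:words} and all $i,j\in\I$. The true products have norm at most one, so division by $\hat\sigma^{2\ell}$ preserves the order of the error. A union bound gives the first claim.

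For the second claim, let $\I$ be the set of all observed nodes. By Lemma~\ref{lem:block} and the choice of $\tau$, we have $\|\hat S_1^{(0)}/\hat\sigma^2-B\|_{\max}\le\tau$ with probability at least $1-\delta/2$. On this event $\hat B-B$ is supported on the support of $B$ and has elements of modulus at most $2\tau$. Thus $\|\hat B-B\|\le2D\tau\le1$.

Each product in \eqref{eq:words} has at most $\lfloor(k+2)/2\rfloor=\bar p$ factors other than $M_1$. Lemma~\ref{lem:prod}, with the $R_a$ equal to powers of $\hat B$, lets us replace their estimates by the true values at a cost $\lesssim\psi_{\bar p}\sqrt L$. Replacing $\hat B$ by $B$ afterwards costs $\lesssim D\tau$.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:few}}
\begin{proof}
By Theorem~\ref{thm:upper}, with probability at least $1-\delta$ the estimates $\hat K_0,\dots,\hat K_{2h-1}$ have error at most $\varepsilon$ on $\I\times\I$, where $\varepsilon=c(h,\rho)\psi_{2h+1}\sqrt{\log(2|\I|/\delta)}$. Fix $i,j\in\I$. By \eqref{eq:atoms}, $[\tilde K_k-K_k]_{ij}=\int z^k\,d\pi$ for a signed measure $\pi$ supported on points $z_1,\dots,z_{2h}\in[-\rho,\rho]$. The true sequence is feasible in the minimization, so these moments are at most $2\varepsilon$ in modulus for $k<2h$.

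On the support of $\pi$, Newton's interpolation formula gives
\[
z^k=\sum_{s=0}^{2h-1}d_{k,s}\prod_{a\le s}(z-z_a),\qquad|d_{k,s}|\le\binom ks\rho^{k-s},
\]
where $d_{k,s}$ is a divided difference of order $s$ of $z^k$. The absolute values of the coefficients of the product sum to at most $2^s$. Hence $|\int z^kd\pi|\le2\varepsilon\sum_{s<2h}2^s\binom ks\rho^{k-s}$, uniformly in $i,j$. Summing over $k$ gives $2\varepsilon\sum_{s<2h}2^s(1-\rho)^{-s-1}$.
\end{proof}

\subsection{Auxiliary Lemmas for the Lower Bounds}
From now on $\theta=\min\{\rho,\theta_0\}$, where $\theta_0\le1/8$ is a sufficiently small absolute constant.

\paragraph{Standard tools.}
Let $W_2$ be the quadratic Wasserstein distance. A law $\mu$ satisfies $\Tal(v)$ if $W_2^2(\nu,\mu)\le2v\KL(\nu\|\mu)$ for all $\nu$. We use three published facts.
\begin{itemize}
\item[(F1)] A law with density proportional to $e^{\Phi}$ on a compact connected Riemannian manifold satisfies $\Tal(v)$ if $\mathrm{Ric}-\nabla^2\Phi\succeq1/v$ \cite{BE,OV}. The group $SO(d)$ with the Frobenius metric has $\mathrm{Ric}=(d-2)/4$ \cite[Appendix F]{AGZ}.
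\item[(F2)] The law $\mathcal N(0,I)$ satisfies $\Tal(1)$, and products of $\Tal(v)$ laws satisfy $\Tal(v)$ \cite{Tal}. The image of a $\Tal(v)$ law under an $l$-Lipschitz map satisfies $\Tal(l^2v)$.
\item[(F3)] Under a $\Tal(v)$ law, an $l$-Lipschitz function $H$ is $l^2v$-sub-Gaussian, that is, $\EE e^{t(H-\EE H)}\le e^{t^2l^2v/2}$ for all real $t$ \cite{BG}.
\end{itemize}
Let $H$ be $v$-sub-Gaussian and $0\le\lambda\le1/(4v)$. Writing $e^{\lambda H^2}=\EE_\zeta e^{\sqrt{2\lambda}\zeta H}$ with $\zeta$ standard normal shows that $\EE e^{tH+\lambda H^2}$ is at most its value for $H\sim\mathcal N(\EE H,v)$. Therefore
\begin{align}
\label{eq:subg}
\EE e^{\lambda H^2}\le e^{2\lambda v+2\lambda(\EE H)^2},\qquad\text{and}\qquad \EE e^{tH+\lambda H^2}\le e^{2\lambda v+t^2v}\quad\text{if }\EE H=0 .
\end{align}
For the laws of two fully observed systems of norm at most $\theta$, the chain rule gives
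\begin{align}
\label{eq:KL}
\KL(P_A\|P_{A'})=\frac12\sum_{t<T}\EE\|(A-A')x_t\|^2\le T\|A-A'\|_F^2 .
\end{align}
Finally, suppose that a test $\hat\jmath$ has $P_j(\hat\jmath=j)\ge0.9$ for $j=0,\dots,J$. Then some $j\ge1$ satisfies
\begin{align}
\label{eq:fano}
P_0(\hat\jmath=j)\le\frac{0.1}J,\qquad\text{and hence}\qquad\KL(P_j\|P_0)\ge0.9\log(10J)-\log2\ge\tfrac12\log(1+J).
\end{align}

\paragraph{Links.}
A \emph{frame} is a matrix with $J$ orthonormal columns. Given frames $U,V$ and a strength $0<\vartheta\le\theta$, the \emph{direct link} and the \emph{indirect link} are the systems with dynamic matrices
\begin{align}
\label{eq:link}
\begin{bmatrix}0&\vartheta UV^\top\\ \vartheta VU^\top&0\end{bmatrix}
\qquad\text{and}\qquad
\frac12\begin{bmatrix}0&0&\vartheta U\\0&0&\theta V\\ \vartheta U^\top&\theta V^\top&\theta I_J\end{bmatrix}.
\end{align}
Both have norm at most $\theta$. We call the first two groups of nodes $a$ and $b$. The last $J$ nodes of an indirect link are its \emph{inner} nodes, and they are always hidden. Let $\ba=[a_1\cdots a_T]$ and $\bb=[b_1\cdots b_T]$ be the trajectories, put $X=\diag(\ba,\bb)$, and let $P_{U,V}$ be the law of $X$.

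A link splits into $J$ identical small systems and a decoupled remainder. The vectors $(\ba^\top Ue_j,\bb^\top Ve_j)$, $j\le J$, are i.i.d.\ $\mathcal N(0,\Sigma)$, where $\Sigma$ does not depend on the frames. The components of $\ba$ and $\bb$ orthogonal to the frames are independent and white. By Lemma~\ref{lem:gauss}(a), $\Sigma$ and its principal submatrices are within $3\theta$ of the identity in norm, and so are their inverses. It follows that, up to terms free of $U$ and $V$, the log-density of $X$ is
\begin{align}
\label{eq:lik}
\Tr(Z^\top QZ),\qquad Z=\begin{bmatrix}U\\V\end{bmatrix},\qquad Q=-\tfrac12X(\Sigma^{-1}-I)X^\top,\qquad\|Q\|\le2\theta\|X\|^2 .
\end{align}
The log-density of $\ba$ alone has the same form, with $Z=U$ and $X=\ba$. Moreover, for every diagonal sign matrix $F$,
\begin{align}
\label{eq:sym}
P_{U,VF}=P_{UF,V},\qquad\KL(P_{U,V}\|P_{U',V})\le2\vartheta^2T\|U-U'\|_F^2 .
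\end{align}
The identity holds because \eqref{eq:lik} is invariant under $Z\mapsto ZF$. The inequality follows from \eqref{eq:KL} and data processing.

\paragraph{Chains.}
Let $J<d$ and $T\le d$, where $d$ is at least a large constant $d_0(k)$. Put $U_0=I_J$, and let $U_1,U_2,\dots$ be independent uniformly random frames in $\R^{d\times J}$. A \emph{chain} consists of at most $k+2$ links of the same type, driven by independent noise. Link $s$ has frames $(U_{s-1},U_s)$, nodes $a^s,b^s$ and data $X_s$. The first link has strength $\eta\le\theta$, and the others have strength $\theta$.

Let $\mu_s$ be the posterior law of $U_s$ given $X_{1:s}=(X_1,\dots,X_s)$. Let $\mathcal G_s$ be the event that $\|X_l\|^2\le c_0d$ for all $l\le s$, where $c_0=108$. By Lemma~\ref{lem:gauss}, $P(\mathcal G_s^c)\le2se^{-d}$.

\begin{lemma}[Posterior Curvature]
\label{lem:curv}
On $\mathcal G_s$, the law $\mu_s$ satisfies $\Tal(16/d)$ for the Frobenius distance. If also $\|\ba^{s+1}\|^2\le c_0d$, so does the posterior of $U_s$ given $(X_{1:s},\ba^{s+1})$.
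\end{lemma}
\begin{proof}
Represent $U_l$ as the first $J$ columns of a Haar matrix $O_l\in SO(d)$. In both cases the posterior on $SO(d)^s$ has density proportional to $e^\Phi$, where $\Phi$ is a sum of terms \eqref{eq:lik} with $\|Q\|\le2c_0\theta d$. Each $O_l$ appears in at most two terms.

A geodesic has the form $O_l(t)=e^{t\Omega_l}O_l$ with $\Omega_l$ skew-symmetric. Put $\Omega_0=0$ and $\Omega=\diag(\Omega_{l-1},\Omega_l)$. Since $\|Z\|^2\le2$, the second derivative of the $l$th term has modulus
\[
\big|2\Tr(Z^\top\Omega^\top Q\Omega Z)+2\Tr(Z^\top Q\Omega^2Z)\big|\le8\|Q\|\,\|\Omega\|_F^2 .
\]
The term for $\ba^{s+1}$ obeys the same bound with $\Omega=\Omega_s$. Hence $\nabla^2\Phi\preceq32c_0\theta d\le d/16$, whereas $\mathrm{Ric}\succeq d/8$. Now apply (F1), and then (F2) to the $1$-Lipschitz map $(O_l)_{l\le s}\mapsto U_s$.
\end{proof}

Fix $j\le J$ and let $F=I-2e_je_j^\top$. For a law $\mu$ of $U$, let $\mu^F$ be the law of $UF$. The information that reaches the end of link $s$ about the sign of column $j$ is measured by
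\[
\kappa_s:=\KL\big(\mathrm{Law}(X_{1:s},U_s)\,\big\|\,\mathrm{Law}(X_{1:s},U_sF)\big).
\]
These two laws have the same marginals. Conditioning on either coordinate gives
\begin{align}
\label{eq:kappa}
\kappa_s=\EE\KL(\mu_s\|\mu_s^F)=\KL\big(\mathrm{Law}(X_{1:s}\mid U_s=V)\,\big\|\,\mathrm{Law}(X_{1:s}\mid U_s=VF)\big).
\end{align}
The last expression does not depend on the frame $V$, as one sees by rotating $\bb^s$.

\begin{lemma}[Decay of Information]
\label{lem:decay}
For $s\le k+2$, we have $\kappa_s\le8\eta^2T\,(T/d)^{s-1}+1/d$.
\end{lemma}
\begin{proof}
By \eqref{eq:kappa} and \eqref{eq:sym}, $\kappa_1=\KL(P_{I,V}\|P_{F,V})\le8\eta^2T$.

Let $s\ge2$. The data $X_{1:s-1}$ are independent of $U_s$. Given these data and $U_s=V$, the law of $X_s$ is $\int P_{U,V}\,\mu_{s-1}(dU)$. By the identity in \eqref{eq:sym}, replacing $V$ by $VF$ is the same as replacing $\mu_{s-1}$ by $\mu_{s-1}^F$. Thus
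\[
\kappa_s=\EE\KL\Big(\int P_{U,V}\,\mu_{s-1}(dU)\,\Big\|\int P_{U,V}\,\mu^F_{s-1}(dU)\Big)\le2\theta^2T\;\EE\,W_2^2(\mu_{s-1},\mu_{s-1}^F).
\]
Here we used an optimal coupling, joint convexity of the divergence, and the inequality in \eqref{eq:sym}.

On $\mathcal G_{s-1}$ the law $\mu_{s-1}^F$ satisfies $\Tal(16/d)$, by Lemma~\ref{lem:curv}. So on this event the squared distance is at most $(32/d)\KL(\mu_{s-1}\|\mu^F_{s-1})$. It is always at most $\|U-UF\|_F^2=4$. Since $\theta\le1/8$ and $T\le d$, we obtain
\[
\kappa_s\le\frac Td\,\kappa_{s-1}+sd\,e^{-d}.
\]
Iterate, and take $d_0$ so large that $(k+2)^2de^{-d}\le1/d$ for $d\ge d_0$.
\end{proof}

\paragraph{Gluing.}
We turn a chain into one partially observed system. \emph{Gluing at $s$} replaces the nodes $(b^s,a^{s+1})$ by
\[
\frac{b^s+a^{s+1}}{\sqrt2}\in\R^d\quad\text{(observed)},\qquad U_s^\top\,\frac{b^s-a^{s+1}}{\sqrt2}\in\R^J\quad\text{(hidden)}.
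\]
The nodes $a^1$ are observed. We regard a dynamic matrix as a weighted graph. An element of $K_k$ is then the total weight of the walks of length $k+2$ between two observed nodes whose intermediate nodes are all hidden.

\begin{lemma}[Glued Chains]
\label{lem:glue}
Glue a chain at all of its junctions. Given the frames, the result is a system \eqref{eq:model} of norm at most $\theta$. Its hidden nodes form $J$ disjoint paths. Node $j$ of $a^1$ is joined to the first node of path $j$, with weight at least $\eta/2$, and to no other hidden node. The edges of the paths have weights of modulus at least $\theta/4$. Inner nodes carry loops of weight $\theta/2$, and the other hidden nodes carry none. None of these weights depends on the frames.
\end{lemma}
\begin{proof}
The component of $b^s-a^{s+1}$ orthogonal to $U_s$ is coupled to nothing. Gluing is therefore an orthogonal change of coordinates followed by the deletion of $d-J$ isolated nodes. This preserves symmetry, the norm bound and the law of the noise.

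The $j$th new hidden node corresponds to the unit vector $(U_se_j,-U_se_j)/\sqrt2$. Substitute these vectors in \eqref{eq:link} and use $U_s^\top U_s=I$. For direct links the first weight is $\eta/\sqrt2$ and the path weights are $-\theta/2$. For indirect links they are $\eta/2$ and $\pm\theta/\sqrt8$.
\end{proof}

\begin{lemma}[Second Moment of a Spike]
\label{lem:chi}
Let $u\in\R^d$ be a random unit vector and $g\in\R^T$ a random vector. Given $(u,g)$, let $\beta\sim\mathcal N(g,I+\Delta)$, where $\Delta$ is deterministic and $\|\Delta\|\le1/2$. Let $\Xi$ be an independent white matrix, and put
\begin{align}
\label{eq:spike}
Y=u\beta^\top+(I-uu^\top)\Xi .
\end{align}
With $(u',g')$ an independent copy of $(u,g)$ and $\omega=\langle u,u'\rangle$, the $\chi^2$-divergence of $Y$ from a white matrix satisfies
\[
1+\chi^2\le\EE\exp\Big(\omega\langle g,g'\rangle+\omega^2\big(\|\Delta\|_F^2+\|g\|^2+\|g'\|^2\big)\Big).
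\]
\end{lemma}
\begin{proof}
Let $f_g$ be the density of $\mathcal N(g,I+\Delta)$ relative to $\mathcal N(0,I)$. The likelihood ratio is $\EE_{u,g}f_g(Y^\top u)$. For white $Y$, the vectors $Y^\top u$ and $Y^\top u'$ are standard Gaussian with cross-covariance $\omega I$. Work in an eigenbasis of $\Delta$, with eigenvalues $\lambda_t$. A Gaussian integral gives
\[
\EE_Y f_g(Y^\top u)f_{g'}(Y^\top u')=\prod_{t=1}^T\frac1{\sqrt{1-\omega^2\lambda_t^2}}\exp\frac{2\omega g_tg_t'+\omega^2\lambda_t(g_t^2+g_t'^2)}{2(1-\omega^2\lambda_t^2)} .
\]
Since $|\lambda_t|\le1/2$, the prefactor is at most $e^{\omega^2\lambda_t^2}$, and the exponent is at most $\omega g_tg_t'+\omega^2(g_t^2+g_t'^2)$.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:lower}}
\begin{proof}
Put $d=\lfloor n/(k+3)\rfloor$ and $\gamma=(\theta/4)^{k+2}$. An estimator that succeeds with probability at least $0.9$ for every $A$ also does so for a random $A$. In each case we give hypotheses that an accurate estimator would distinguish, and show that no test can.

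\medskip\noindent\textbf{Case 1: $T>d$ or $d<d_0$.}
Here $\psi_p\asymp\psi_{\bar p}\asymp T^{-1/2}$. Let $J=n\wedge h$. Hypothesis $0$ is $B=0$ and $C=E=(\theta/4)I_J$. Hypothesis $j$ adds $\eta\le\theta/4$ to $C_{jj}$, which raises $[K_k]_{jj}$ by at least $2\gamma\eta$. By \eqref{eq:KL}, its divergence from hypothesis $0$ is at most $2\eta^2T$. With $\eta^2=\min\{\theta^2/16,\ \log(1+J)/(8T)\}$, \eqref{eq:fano} rules out an error below $\gamma\eta$. This proves both statements in this case. From now on $T\le d$ and $d\ge d_0$, so that $\psi_\ell^2\asymp d^{\ell-1}/T^\ell$.

\medskip\noindent\textbf{Case 2: $h\ge k+1$.}
Take $\ell=p=k+2$ direct links for the first statement, and $\ell=\bar p$ indirect links for the second. Let $J=\min\{d-1,\lfloor h/(k+1)\rfloor\}$, so that $\log(1+J)\asymp\log(1+n\wedge h)$. Glue all junctions and observe $b^\ell$. This uses $J+\ell d\le n$ observed nodes and at most $(k+1)J\le h$ hidden nodes. With indirect links every coupling involves an inner node, so $B=0$.

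Keep $U_1,\dots,U_{\ell-1}$ random, and let $V$ consist of the first $J$ columns of $I_d$. Hypothesis $0$ is $U_\ell=V$, and hypothesis $j$ is $U_\ell=V(I-2e_je_j^\top)$. The only hidden neighbor of node $j$ of $b^\ell$ is the last node of path $j$, and the weight has modulus at least $\theta/2$.

Consider the element of $K_k$ between node $j$ of $a^1$ and node $j$ of $b^\ell$. Every contributing walk crosses each edge an odd number of times, so all walks have the same sign. At least one walk exists: the distance between the two nodes is $k+2$, or it is $k+1$ and a loop is available. The element thus has modulus at least $\gamma\eta$. It does not depend on the random frames, and its sign is reversed under hypothesis $j$ and under no other. An estimator with error below $\gamma\eta$ therefore identifies the hypothesis.

The observations are a fixed function of $X_{1:\ell}$. By \eqref{eq:kappa}, the divergence of hypothesis $j$ from hypothesis $0$ is at most $\kappa_\ell$. Choose
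\[
\eta^2=\min\Big\{\theta^2,\ \frac{d^{\ell-1}\log(1+J)}{32\,T^\ell}\Big\}.
\]
Lemma~\ref{lem:decay} gives $\kappa_\ell\le\frac14\log(1+J)+1/d$, which contradicts \eqref{eq:fano}.

\medskip\noindent\textbf{Case 3: $h\le k$.}
Now $\log(1+n\wedge h)\asymp1$ and $p\ge3$. There are too few hidden nodes for the previous construction, so we use walks that go out along a path and come back. Let $q=\lfloor p/2\rfloor\le h$. Take $q$ direct links with $J=1$, write $u_s$ for $U_s$, and glue at $1,\dots,q-1$. We define two hypotheses.
\begin{itemize}
\item If $p=2q+1$, add an independent system $a^{q+1}\in\R^d$ and glue at $q$. Its dynamic matrix is $0$ under hypothesis $0$, and $\theta u_qu_q^\top$ under hypothesis $1$. The latter puts a loop of weight $\theta/2$ on hidden node $q$. Set $\mathcal F=X_{1:q}$ and $Y=\ba^{q+1}$.
\item If $p=2q$, then $k+2=2q$ and $q\ge2$. Under hypothesis $1$, observe $b^q$. Under hypothesis $0$, replace $b^q$ by the hidden node $u_q^\top b^q$ and $d$ isolated observed nodes. The latter extends the hidden path to a $q$th node, by an edge of weight $-\theta/\sqrt2$. Set $\mathcal F=(X_{1:q-1},\ba^q)$, and let $Y$ be the trajectory of the last $d$ observed nodes.
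\end{itemize}
Consider the diagonal element of $K_k$ at $a^1$. It does not depend on the frames, and all contributing walks have positive weight, because they cross each edge an even number of times. Since $k+2\ge p$, the extra loop or extra node creates at least one extra walk. The two values of this element therefore differ by at least $2\gamma\eta^2$.

The observations are a fixed function of $(\mathcal F,Y)$, and $\mathcal F$ has the same law under both hypotheses. Under hypothesis $0$, $Y$ is white and independent of $\mathcal F$. Under hypothesis $1$, it has the form \eqref{eq:spike} with $u=u_q$. Let $\mathcal G$ be the event that all trajectory matrices in $\mathcal F$ have squared norm at most $c_0d$. We claim that there is a function $\varphi\ge0$ of $\mathcal F$ for which the conditional divergence given $\mathcal F$ satisfies
\begin{align}
\label{eq:claim}
\log(1+\chi^2)=\mathcal O(\theta^2+\varphi^2)\ \text{ on }\mathcal G,\qquad
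\EE[\varphi\mathbf 1_{\mathcal G}]=\mathcal O\Big(\eta^2\sqrt{T^p/d^{p-1}}+1/d\Big).
\end{align}

\emph{Odd $p$.} Given $\mathcal F$, we have $u\sim\mu_q$ and $g=0$. Lemma~\ref{lem:gauss}(a) gives $\|\Delta\|\le3\theta$, so $\|\Delta\|_F^2\le9\theta^2T$. Let $\bar u$ be the mean of $\mu_q$. On $\mathcal G$, Lemma~\ref{lem:curv}, (F2) and (F3) show that $\omega$ is $(32/d)$-sub-Gaussian, with mean $\|\bar u\|^2$. Lemma~\ref{lem:chi} and \eqref{eq:subg} give the first part of \eqref{eq:claim} with $\varphi=\sqrt T\|\bar u\|^2$. With $F=-1$, we also have on $\mathcal G$
\[
4\|\bar u\|^2\le W_2^2(\mu_q,\mu_q^F)\le\frac{32}d\KL(\mu_q\|\mu_q^F).
\]
Hence $\EE[\varphi\mathbf 1_{\mathcal G}]\le8\sqrt T\kappa_q/d$, and Lemma~\ref{lem:decay} gives the second part.

\emph{Even $p$.} The pair $\alpha=(\ba^q)^\top u_{q-1}$, $\beta=(\bb^q)^\top u_q$ has law $\mathcal N(0,\Sigma)$. It is independent of the frames, of the earlier links and of the white components of link $q$. Regressing $\beta$ on $\alpha$ gives
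\[
\beta=R\alpha+(I+\Delta)^{1/2}\zeta,\qquad\|R\|\le4\theta,\qquad\|\Delta\|\le3\theta,
\]
where $R$ and $\Delta$ are deterministic, and $\zeta$ is standard Gaussian and independent of $(\mathcal F,u_{q-1},u_q)$. Thus Lemma~\ref{lem:chi} applies given $\mathcal F$, with $g=Gu_{q-1}$ and $G=R(\ba^q)^\top$. The vector $u=u_q$ is uniform and independent of $g$. On $\mathcal G$ we have $\|G\|^2\le16c_0\theta^2d$.

The overlap $\omega$ of two independent uniform unit vectors is centered and $(1/d)$-sub-Gaussian. The coefficient of $\omega^2$ in Lemma~\ref{lem:chi} is $\mathcal O(\theta^2d)$. Integrating over $\omega$ with \eqref{eq:subg},
\[
1+\chi^2\le e^{\mathcal O(\theta^2)}\,\EE\big[\exp(\langle g,g'\rangle^2/d)\mid\mathcal F\big].
\]
Let $\bar g=\EE[g\mid\mathcal F]$. By the second part of Lemma~\ref{lem:curv}, (F2) and (F3), the variable $\langle g,g'\rangle$ is sub-Gaussian with parameter $32\|G\|^4/d=\mathcal O(\theta^4d)$ and mean $\|\bar g\|^2$. Another use of \eqref{eq:subg} gives the first part of \eqref{eq:claim} with $\varphi=\|\bar g\|^2/\sqrt d$.

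Let $\nu$ and $\nu^-$ be the laws of $\beta$ and $-\beta$ given $\mathcal F$. On $\mathcal G$, Lemma~\ref{lem:curv} and (F2) show that both satisfy $\Tal(v)$ with $v=16\|G\|^2/d+1+3\theta\le2$. Hence
\[
4\|\bar g\|^2\le W_2^2(\nu,\nu^-)\le4\KL(\nu\|\nu^-).
\]
The pair $(\mathcal F,\beta)$ is a function of $(X_{1:q},u_q)$, and reversing the sign of $u_q$ reverses that of $\beta$. By data processing, $\EE\KL(\nu\|\nu^-)\le\kappa_q$. So $\EE[\varphi\mathbf 1_{\mathcal G}]\le\kappa_q/\sqrt d$, and Lemma~\ref{lem:decay} completes the proof of \eqref{eq:claim}.

Total variation distance is at most $\sqrt{\log(1+\chi^2)}$. Choose $\eta^2=\theta^2\min\{1,\sqrt{d^{p-1}/T^p}\}$ and average over $\mathcal F$. By \eqref{eq:claim}, the distance between the two hypotheses is at most $\mathcal O(\theta+1/d)+2qe^{-d}\le1/2$. No test is then correct with probability $0.9$ under both. This rules out an error below $\gamma\eta^2\asymp\min\{1,\psi_p\}$.
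\end{proof}

\subsection{Proof of Theorem~\ref{thm:one}}
\begin{proof}
By decreasing $c_4$ we may assume that $n$ is large. Let $J=\lfloor n/3\rfloor$. Hypothesis $0$ is a fully observed direct link of strength $\theta$, with frames $I_J$ and a uniformly random $V\in\R^{2J\times J}$. Here $K_0=0$. Under hypothesis $j$, node $j$ of $a$ is detached from the direction $Ve_j$ and is attached instead, with weight $\theta$, to the hidden node. Here $K_0=\theta^2e_je_j^\top$. An estimator with error below $\theta^2/2$ yields a test $\hat\jmath$. Fix $j$ with $P_0(\hat\jmath=j)\le0.1/J$, as in \eqref{eq:fano}.

To compare hypotheses $0$ and $j$, reveal the other columns of $V$. Also reveal the trajectory $\beta\in\R^T$ of the partner of node $j$, which is the direction $Ve_j$ or the hidden node. Let $d=J+1$, and let $Y\in\R^{d\times T}$ be the component of $\bb$ orthogonal to the revealed columns. All data other than $Y$ have the same law under both hypotheses. Given these data, $Y$ is white under hypothesis $j$, and has the form \eqref{eq:spike} with uniform $u$ under hypothesis $0$.

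The law \eqref{eq:spike} is that of a white matrix conditioned on $Y^\top u=\beta$. By Bayes' rule, $\Lambda=dP_0/dP_j$ is the density at $\beta$ of $Y^\top u$ given $Y$, divided by the standard Gaussian density. With $G=Y^\top Y$ and $z=\beta^\top G^{-1}\beta$, the formula for the projection of a uniform unit vector gives
\[
\Lambda=\frac{2^{T/2}\,\Gamma(d/2)}{\Gamma((d-T)/2)}\,(\det G)^{-1/2}\,(1-z)_+^{(d-T-2)/2}\,e^{\|\beta\|^2/2}.
\]
Under hypothesis $j$, the matrix $G$ is Wishart and independent of $\beta$. So $\EE\det G\le d^T$, and $\|\beta\|^2/z$ has the $\chi^2_{d-T+1}$ law \cite[Section 3.2]{Mui}. By the Markov and Chebyshev inequalities, with probability at least $0.7$,
\[
\det G\le10\,d^T,\qquad\|\beta\|^2\le20\,T,\qquad z\le\frac{\|\beta\|^2}{d-T-5\sqrt d}.
\]
Log-convexity of $\Gamma$ shows that the first factor of $\Lambda$ is at least $(d-T-2)^{T/2}$. Since $T/d$ is small, $z\le1/2$ and $\log(1-z)\ge-z-z^2$. On the event above, therefore,
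\[
\log\Lambda\ge\frac T2\log\Big(1-\frac{T+2}d\Big)-\frac{\log10}2-\frac d2(z+z^2)+\frac{\|\beta\|^2}2\ge-c\Big(1+\frac{T^2}d\Big)
\]
for an absolute constant $c$. Consequently
\[
0.1/J\ge P_0(\hat\jmath=j)=\EE_j\big[\Lambda\mathbf 1\{\hat\jmath=j\}\big]\ge0.6\,e^{-c(1+T^2/d)} .
\]
For large $n$ this forces $T^2\gtrsim n\log n$, which is false if $c_4$ is small.
\end{proof}

\subsection{Proof of Corollary~\ref{cor}}
\begin{proof}
Take $\epsilon_0=\min\{c_3,c_4,1\}$, and note that $\psi_\ell^2\asymp1/T+n^{\ell-1}/T^\ell$. All lower bounds follow by solving Theorems~\ref{thm:lower} and \ref{thm:one} for $T$, with $k=2h-1$ for (iii). Theorem~\ref{thm:upper} gives the upper bounds in (i) and the upper bound on $T_0^*$.

It remains to replace $\log n$ by $\log(1+n\wedge h)$ for $k\ge1$ and fixed $\epsilon$. Let $\I=\{i:[K_0]_{ii}\ge\epsilon^2/3\}$. This set is deterministic. Since $\Tr K_0\le n\wedge h$, it has at most $3(n\wedge h)/\epsilon^2$ elements.

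Because $p\ge3$, the claimed length is at least of order $\sqrt{n\log n}$. With a large enough constant, Theorem~\ref{thm:upper} gives $\|\hat K_0-K_0\|_{\max}\le\epsilon^2/3$ with probability at least $0.95$. Then $\hat\I=\{i:[\hat K_0]_{ii}\ge2\epsilon^2/3\}$ is contained in $\I$, and every row of $C$ outside $\hat\I$ has norm at most $\epsilon$.

Outside $\hat\I\times\hat\I$ we have $|[K_k]_{ij}|\le\epsilon\rho^k$, and we output zero. Inside, we output $\hat K_k$ if $k+2\le2h+1$, and $\tilde K_k$ otherwise. In the second case $h\le k$, so $c_2$ is bounded in terms of $k$ and $\rho$. Theorems~\ref{thm:upper} and \ref{thm:few}, applied to $\I$ with $\delta=0.05$, prove (ii). For (iii), use $\tilde K_k$ for every $k$ and replace $\epsilon$ by $(1-\rho)\epsilon/2$.
\end{proof}

\section{Conclusion}
We determined, up to constants, the trajectory length needed to learn each hidden coupling $CE^kC^\top$ to a fixed element-wise accuracy, for every number of hidden nodes. It is sublinear in the number of observed nodes, but it is polynomial as soon as one node is hidden. A bounded-degree observed subnetwork restores the logarithmic scaling for $CC^\top$ and $CEC^\top$. With enough hidden nodes it does so for no later coupling.

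Some questions remain open. When $h=n^{o(1)}$ and the error tends to zero with $n$, our upper and lower bounds on the error can differ by a factor of up to $\sqrt{\log n}$. The bounded-degree problem with $h\le k$ is not settled. We have not optimized the dependence of the constants on $k$ and $1-\rho$, and we have not tested the estimators numerically.

\end{document}
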